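\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\bigskip}

\newcommand{\ep}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\AW}{\mathcal{AW}}
\newcommand{\One}{\mathbf{1}}

\begin{document}

\title{Stopping Games and the Adapted Wasserstein Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
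\maketitle

\begin{abstract}
We compare two integrable processes with a finite horizon, each with its own filtration, through the stopping games played on them. The games have finitely many rounds, bounded Lipschitz payoffs, and public randomization. We prove that the worst error incurred in carrying an equilibrium of a $1$-Lipschitz game from one process to the other equals their adapted (bicausal) Wasserstein distance. The identity fails if the number of players is bounded. Nevertheless, two-player games with several rounds allowed at a date determine the adapted distribution of Hoover and Keisler, whereas stopping problems and two-player zero-sum games do not.
\end{abstract}

\section{Introduction}

A stopping problem, or a stopping game in the sense of Dynkin (1969), is played on a \emph{filtered process}: a stochastic process, which determines the payoffs, together with a filtration, which describes what is known at each date. Solan, Tsirelson, and Vieille (2012) asked when one random stopping time can be substituted for another. They found that stopping problems and stopping games give the same answer (see Shmaya and Solan (2014) for continuous time). We ask when one filtered process can be substituted for another, and how much the substitution can cost.

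Probability theory offers a candidate answer to each question. Following Aldous (1981), Hoover and Keisler (1984) defined the \emph{adapted distribution} of a filtered process. Its metric counterpart is the nested, or \emph{adapted Wasserstein}, distance; see Pflug and Pichler (2012), Lassalle (2018), and Bartl, Beiglb\"ock, and Pammer (2021). This distance is known to bound the change in the value of stopping problems and of other multistage decision problems. In the opposite direction, Backhoff-Veraguas, Bartl, Beiglb\"ock, and Eder (2020) proved that in discrete time, for processes with their natural filtration, the values of stopping problems generate the adapted weak topology. Bartl, Beiglb\"ock, Pammer, Schrott, and Zhang (2025) proved an analog for continuous processes. These two results identify a topology rather than a distance, and they do not cover general filtrations.

In game theory, static information structures are compared through their equilibria or their values; see Monderer and Samet (1996), Kajii and Morris (1998), Gossner (2000), Gensbittel, P\c{e}ski, and Renault (2022), and Bergemann, Morris, and Veiel (2024). We adopt the approach of the first two papers. We consider stopping games with finitely many rounds and bounded Lipschitz payoffs, in which all players observe the filtration and a public randomization device. Two filtered processes are within \emph{strategic distance} $\ep$ if, in every such game with $1$-Lipschitz payoffs, each equilibrium under either process is matched by a $2\ep$-equilibrium under the other, with payoffs that differ by at most $\ep$.

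Our first main result is that the strategic distance \emph{equals} the adapted Wasserstein distance. It holds for processes with a finite horizon and a finite first moment, in discrete or continuous time, with arbitrary filtrations on standard Borel spaces. The identity needs games with arbitrarily many players. Our second main result is that two players suffice for the qualitative question, provided several rounds may take place at one date. Namely, two filtered processes have the same adapted distribution if and only if every two-player stopping game has the same equilibrium payoffs under both. Stopping problems and two-player zero-sum games do not suffice. Thus the two concepts of equivalence that agree for random stopping times differ for filtered processes.

The obstacle in both proofs is that a stopping game keeps no record of past choices: as long as it lasts, everybody has made the same move. We use rounds in which players stop with very small probability for very high stakes. Such a round almost never ends the game, yet it applies a nonlinear map to the continuation payoffs. Two ideas are borrowed here. Pairs of randomizing players serve as arithmetic gates in Daskalakis, Goldberg, and Papadimitriou (2009), and continuation payoffs serve as a state variable in Abreu, Pearce, and Stacchetti (1990).

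Section \ref{sec:processes} presents filtered processes and their approximation by finite chains. Section \ref{sec:games} defines stopping games and the strategic distance, and states the first main result, which is proven in Section \ref{sec:proof}. Section \ref{sec:limits} shows what is missed by stopping problems, zero-sum games, and games with a bounded number of players. Section \ref{sec:two} is devoted to two-player games and to the second main result.

\section{Filtered Processes}\label{sec:processes}

The set of dates is either $\{1,\dots,T\}$ or $[0,T]$. In the first case the path space $(\calX,d)$ is $S^T$, where $S$ is a complete separable metric space and $d$ is the sum of the distances between coordinates. In the second case it is the space of continuous paths in a Euclidean space with the uniform distance, or the Skorokhod space with a complete metric.

A \emph{filtered process} is a tuple $\X=(\Omega,\F,P,(\F_t),X)$. Here $(\Omega,\F)$ is a standard Borel space, $(\F_t)$ is a filtration with $\F_T=\F$, and $X$ is an adapted process with paths in $\calX$ such that $\E[d(X,x)]<\infty$ for $x\in\calX$. Random variables and $\sigma$-algebras are treated modulo null sets. Primes refer to a second filtered process $\X'$.

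An \emph{adapted function} assigns a bounded random variable to every filtered process. It is built from the variables $\varphi(X)$, with $\varphi$ bounded and continuous, in finitely many steps. Each step applies a continuous function to variables already built, or takes a conditional expectation given some $\F_t$. Two filtered processes have the same \emph{adapted distribution} if every adapted function has the same expectation under both.

A coupling $Q$ of $P$ and $P'$ is \emph{bicausal at $t$} if
\begin{equation}\label{eq:causal}
\E_Q[fg']=\E_Q\bigl[\E[f\mid\F_t]\,g'\bigr]
\end{equation}
for all bounded $\F$-measurable $f$ and bounded $\F'_t$-measurable $g'$, and if the same holds with the two processes exchanged. Eq.~\eqref{eq:causal} says that $\F$ and $\F'_t$ are conditionally independent given $\F_t$. The \emph{adapted Wasserstein distance} is
\[
\AW(\X,\X'):=\inf\{\E_Q[d(X,X')]\colon Q\text{ is bicausal at every date}\}.
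\]
In continuous time this is the distance called \emph{strict} by Bartl et al.\ (2025). A \emph{grid} is a finite sequence of dates $s=(s_1<\dots<s_m=T)$. We write $\AW_s$ for the infimum over couplings that are bicausal at the dates of $s$.

The two lemmas of this section rest on familiar arguments; compare Lassalle (2018), and the density of finite Markov chains in Bartl, Beiglb\"ock, and Pammer (2021). We prove them in the form that we need.

\begin{lemma}\label{lem:grid}
The infimum that defines $\AW$ is attained, and $\AW=\sup_s\AW_s$.
\end{lemma}

\begin{proof}
Give $\Omega$ and $\Omega'$ Polish topologies, so that the set of couplings is weakly compact. For bounded measurable $f$ and $g'$ the map $Q\mapsto\E_Q[fg']$ is continuous. Indeed, the marginals are fixed, so approximating $f$ and $g'$ in $L^1$ by bounded continuous functions approximates this map uniformly. Approximating $X$ and $X'$ by finitely valued variables shows that $Q\mapsto\E_Q[d(X,X')]$ is continuous too.

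Let $c=\sup_s\AW_s$, so that $c\le\AW$. For each grid, the couplings that are bicausal on it and have cost at most $c$ form a nonempty compact set. These sets have the finite intersection property, hence a common element.
\end{proof}

Fix a grid $s$. Add to $\X$ independent uniform variables $U_1,\dots,U_m$, set $\G_k=\F_{s_k}\vee\sigma(U_1,\dots,U_k)$, and let $\G_0$ be trivial. A uniform variable can be split into several independent ones. We therefore add independent randomization to $\G_k$, $k\ge1$, whenever it is needed, without changing notation.

A \emph{chain} $\pi$ consists of finite sets $A_1,\dots,A_m$, with $A_m\subseteq\calX$, and transition probabilities $\pi_k(\cdot\mid y_{<k})$ on $A_k$, where $y_{<k}=(y_1,\dots,y_{k-1})$. A \emph{copy} of $\pi$ on $\X$ is a $(\G_k)$-adapted process $Y$ such that the law of $Y_k$ given $\G_{k-1}$ is $\pi_k(\cdot\mid Y_{<k})$. The \emph{defect} of an arbitrary $\G_m$-measurable variable $Z$ with values in $A_1\times\dots\times A_m$ is
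\begin{align*}
\Delta(Z):={}&\sum_{k\le m}\sum_{a\in A_k}\E\bigl|\E[\One_{\{Z_k=a\}}-\pi_k(a\mid Z_{<k})\mid\G_{k-1}]\bigr|\\
&+\sum_{k<m}\E\Bigl[1-\max_{a\in A_k}P(Z_k=a\mid\G_k)\Bigr].
\end{align*}

\begin{lemma}\label{lem:copy}
\begin{enumerate}
\item[(a)] For every $Z$ there is a copy $Y$ with $P(Y\ne Z)\le3\cdot2^m\Delta(Z)$.
\item[(b)] For every $\eta>0$ some chain has a copy $Y$ on $\X$ with $\E[d(X,Y_m)]\le\eta$.
\item[(c)] If $Y$ and $Y'$ are copies of one chain on $\X$ and $\X'$, then
\[ \AW_s(\X,\X')\le\E[d(X,Y_m)]+\E[d(X',Y'_m)]. \]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $\Delta=\Delta(Z)$. Let $\widetilde Z_k$ be a most likely value of $Z_k$ given $\G_k$, so that $P(\widetilde Z\ne Z)\le\Delta$. Suppose that $Y_{<k}$ has been defined, and set $p_{k-1}=P(Y_{<k}\ne Z_{<k})$. The expected $\ell^1$-distance between the law of $\widetilde Z_k$ given $\G_{k-1}$ and $\pi_k(\cdot\mid Y_{<k})$ is at most $3\Delta+2p_{k-1}$. Using fresh randomization at date $s_k$, draw $Y_k$ given $\widetilde Z_k$ from a maximal coupling of these two laws. Then $Y_k$ has the required conditional law, and $p_k\le2p_{k-1}+3\Delta$. Since $p_0=0$, the bound follows.

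(b) Choose a finitely valued $Z_m$ with $\E[d(X,Z_m)]\le\eta/2$, and fix $\delta>0$. For $k=m,\dots,2$, let $Z_{k-1}$ be a finitely valued $\F_{s_{k-1}}$-measurable probability vector within $\ell^1$-distance $\delta$ of the law of $Z_k$ given $\F_{s_{k-1}}$. Let $A_k$ be the range of $Z_k$, let $\pi_1$ be the law of $Z_1$, and set $\pi_k(\cdot\mid y_{<k})=y_{k-1}$. Then $\Delta(Z)\le m\delta$. Apply (a). The integrable variable $\max_{a\in A_m}d(X,a)$ does not depend on $\delta$, so the resulting copy is as required for small $\delta$.

(c) The variables $Y$ and $Y'$ have the same law. Couple the two spaces so that $Y=Y'$ and the spaces are conditionally independent given this variable. Let $f,g'$ be as in \eqref{eq:causal} with $t=s_k$. The law of $Y'$ given $\G'_k$ depends only on $Y'_{\le k}$, so $\E[g'\mid Y']=\varphi(Y'_{\le k})$ for some $\varphi$. Since $\E[f\mid\G_k]=\E[f\mid\F_{s_k}]$,
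\[
\E[fg']=\E[f\varphi(Y_{\le k})]=\E\bigl[\E[f\mid\F_{s_k}]\,\varphi(Y_{\le k})\bigr]=\E\bigl[\E[f\mid\F_{s_k}]\,g'\bigr].
\]
By symmetry the coupling is bicausal on $s$. The triangle inequality bounds its cost.
\end{proof}

\section{Stopping Games}\label{sec:games}

In this section we define stopping games in a way that allows the same game to be played on every filtered process. We then use them to compare filtered processes.

\subsection{The Model}

\begin{definition}
A \emph{stopping game} consists of a finite set $J$ of players, dates $t_1\le\dots\le t_N$, and bounded Lipschitz functions $g_{n,C},g_\infty\colon\calX\to\R^J$, for $n\le N$ and $\emptyset\ne C\subseteq J$. The function $g_{n,C}$ depends only on the path up to date $t_n$. The game is \emph{$1$-Lipschitz} if all coordinates of these functions are $1$-Lipschitz.
\end{definition}

Round $n$ takes place at date $t_n$. It opens with a public signal $U_n$; the signals are uniform, independent of one another, and independent of $\F$. The players then decide simultaneously whether to stop. The game ends at the first round $n$ in which the set $C$ of stopping players is nonempty, with payoff $g_{n,C}(X)$. If there is no such round, the payoff is $g_\infty(X)$.

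Set $t_{N+1}=T$, $\G_n=\F_{t_n}\vee\sigma(U_1,\dots,U_n)$ for $n\le N$, and $\G_{N+1}=\F\vee\G_N$. A strategy of player $j$ is a \emph{behavior stopping time}, that is, an adapted $[0,1]$-valued process $(\beta^j_n)_{n\le N}$ of conditional stopping probabilities. The players randomize independently. By Solan, Tsirelson, and Vieille (2012), mixed or randomized stopping times would lead to the same payoffs. The expected payoff vector of a profile $\beta$ is denoted by $\gamma(\beta)$. The profile is an \emph{$\ep$-equilibrium} if no player gains more than $\ep$ by deviating, and an \emph{equilibrium} if this holds with $\ep=0$. We use the maximum norm on $\R^J$.

\subsection{Continuation Payoffs and Regret}

The \emph{one-shot game} of round $n$ with continuation $v\in\R^J$ is that round played alone, with payoff $v$ if nobody stops. Given a profile $\beta$, set $\gamma_{N+1}=b_{N+1}=g_\infty(X)$, and define backwards:
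\begin{itemize}
\item $v_n=\E[\gamma_{n+1}\mid\G_n]$;
\item $\gamma_n$, the payoff of $\beta_n$ in the one-shot game with continuation $v_n$;
\item $b^j_n$, the best-reply payoff of $j$ against $\beta_n$ in the one-shot game with continuation $\E[b_{n+1}\mid\G_n]$.
\end{itemize}
Then $\gamma(\beta)=\E[\gamma_1]$, and $\E[b^j_1]$ is the most that $j$ can obtain against $\beta$. The \emph{regret} at round $n$ is $r_n=\sum_j(b^j_n-\gamma^j_n)$, a sum of nonnegative terms. An $\ep$-equilibrium satisfies $\E[r_1]\le|J|\ep$.

Since $b_{n+1}\ge\gamma_{n+1}$, the regret $r_n$ is at least the sum of the players' gains from best replying to $\beta_n$ in the one-shot game with continuation $v_n$. A player may also follow $\beta_n$ and deviate later. Hence, with $q_n=\prod_j(1-\beta^j_n)$,
\begin{equation}\label{eq:regret}
r_n\ge q_n\,\E[r_{n+1}\mid\G_n].
\end{equation}

\subsection{The Strategic Distance}

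\begin{definition}\label{def:D}
The \emph{strategic distance} $D(\X,\X')$ is the infimum of all $\ep\ge0$ with the following property. For every $1$-Lipschitz stopping game and every equilibrium $\beta$ under one of the two filtered processes, there is a $2\ep$-equilibrium $\beta'$ under the other with $\|\gamma(\beta)-\gamma(\beta')\|\le\ep$. We write $D_k$ when only games with at most $k$ players are considered.
\end{definition}

The factor $2$ appears because the gain from a deviation is a difference of two payoffs. The public signals make $D$ insensitive to irrelevant coin tosses in the filtration, which could otherwise create new equilibrium payoffs. We can now state the first main result.

\begin{theorem}\label{th:1}
For every two filtered processes,
\[ D(\X,\X')=\AW(\X,\X'). \]
The equality remains true if Definition \ref{def:D} is restricted to games with at most one round at each date.
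\end{theorem}

\section{Proof of Theorem \ref{th:1}}\label{sec:proof}

We start with the inequality $D\le\AW$. It extends to equilibria the usual transfer of strategies along a bicausal coupling; see, e.g., Beiglb\"ock, Pfl\"ugl, and Schrott (2024).

A filtration $(\A_n)_{n\le N+1}$ is \emph{immersed} in a larger filtration $(\B_n)$ if $\E[f\mid\B_n]=\E[f\mid\A_n]$ for every $n$ and every bounded $\A_{N+1}$-measurable $f$.

\begin{lemma}\label{lem:immersion}
Suppose that $(\A_n)$ is immersed in $(\B_n)$, and that the payoffs and the profile $\beta$ are adapted to $(\A_n)$. Then every payoff that a player can obtain by a $(\B_n)$-adapted deviation can be obtained by an $(\A_n)$-adapted deviation.
\end{lemma}

\begin{proof}
Let $\rho_n$ be the probability, given $\B_n$, that the deviation first prescribes stopping at round $n$, where $N+1$ stands for never. The deviator's payoff is $\E[\sum_n\rho_nW_n]$, where the $W_n$ are $\A_{N+1}$-measurable and do not depend on the deviation. The variables $\E[\rho_n\mid\A_{N+1}]$ are nonnegative and sum to $1$, and by immersion they are adapted to $(\A_n)$. By Theorem 1 of Solan, Tsirelson, and Vieille (2012), such variables are the stopping probabilities of a behavior stopping time for $(\A_n)$. That stopping time yields the same payoff.
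\end{proof}

\begin{proposition}\label{prop:upper}
Let $c=\AW(\X,\X')$. For every equilibrium $\beta$ of a $1$-Lipschitz game under $\X$ there is a $2c$-equilibrium $\beta'$ under $\X'$ with $\|\gamma(\beta)-\gamma(\beta')\|\le c$.
\end{proposition}

\begin{proof}
Take an optimal bicausal coupling, with the public signals independent of both processes, and set $\B_n=\G_n\vee\F'_{t_n}$. Both $(\G_n)$ and $(\F'_{t_n})$ are immersed in $(\B_n)$. By Lemma \ref{lem:immersion}, $\beta$ remains an equilibrium for $(\B_n)$.

Now evaluate the payoff functions at $X'$ instead of $X$. The payoff of every profile changes by at most $c$. Thus $\beta$ becomes a $2c$-equilibrium for $(\B_n)$, and therefore also for the smaller filtration $\A_n=\F'_{t_n}\vee\sigma(\beta_{\le n})$.

It remains to reproduce $\beta$ on $\X'$. Given $\F'_{t_n}$, the variable $\beta_{\le n}$ is independent of $\F'$. Hence the law of $\beta_n$ given $\F'\vee\sigma(\beta_{<n})$ is measurable with respect to $\F'_{t_n}\vee\sigma(\beta_{<n})$. Sampling from this law with the $n$-th public signal defines
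\[ \beta'_n=H_n(\omega',\beta'_{<n},U_n), \]
where $H_n$ is measurable for the product of $\F'_{t_n}$ and the Borel $\sigma$-algebra. The pair $(\omega',\beta')$ has the law of $(\omega',\beta)$. So $\beta'$ has the required payoff, and it is a $2c$-equilibrium for $\A'_n=\F'_{t_n}\vee\sigma(\beta'_{\le n})$.

Finally, $(\A'_n)$ is immersed in $(\G'_n)$. Indeed, integrating a bounded function of $(\omega',\beta')$ over $U_{n+1},\dots,U_N$ leaves a function of $(\omega',\beta'_{\le n})$. For a product $f(\omega')h(\beta'_{\le n})$, the conditional expectation given $\G'_n$ is $\E[f\mid\F'_{t_n}]h(\beta'_{\le n})$, which is $\A'_n$-measurable. A monotone class argument covers all other functions. A second use of Lemma \ref{lem:immersion} completes the proof.
\end{proof}

We next construct the rounds on which both main results rely. A \emph{test round} is specified by disjoint ordered pairs $(i,j)$ of players, a threshold $\tau$, a bound $B\ge|\tau|$, and a large number $K$. We call $j$ the \emph{tester} and $i$ the \emph{partner}. Suppose that a nonempty set $C$ of players stops. An unpaired player receives $-B-1$ if she is in $C$, and $0$ otherwise. The payoffs of a pair $(i,j)$ are
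\[
\begin{array}{c|cc}
 & j\in C & j\notin C\\ \hline
i\in C & (K,\ \tau-K) & (-B-1,\ \tau+K)\\
i\notin C & (0,\ \tau) & (0,\ 0).
\end{array}
\]
Set
\[ \psi_\tau(w):=w+\tfrac12(\tau-w)^+ . \]
Let $\Phi\colon\R^J\to\R^J$ apply $\psi_\tau$ to the coordinate of each tester and leave the other coordinates unchanged.

\begin{lemma}\label{lem:test}
Fix $J$, the pairs, $\tau$, $B$, and $\delta\in(0,\frac12)$. There are $K$ and $\Lambda$ with the following property. If round $n$ of a game is this test round and all later payoffs lie in $[-B,B]$, then for every filtered process and every profile,
\[
\|\gamma_n-\Phi(v_n)\|+1-q_n\le\delta+\Lambda r_n,\qquad \E[r_{n+1}\mid\G_n]\le\Lambda r_n .
\]
\end{lemma}

\begin{proof}
Consider an equilibrium of the one-shot game with continuation $v\in[-B,B]^J$. Unpaired players do not stop. For a pair $(i,j)$, let $x$ and $y$ be the stopping probabilities of $i$ and $j$, and let $p$ be the probability that nobody else stops. The gains of $i$ and $j$ from stopping rather than continuing are, respectively,
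\[
Ky-(1-y)(B+1+pv^i)\qquad\text{and}\qquad(1-x)(\tau-pv^j)-2Kx .
\]
Put $z=(\tau-pv^j)^+$ and $x^*=z/(z+2K)$. If $x>x^*$, then $y=0$, which forces $x=0$. If $x<x^*$, then $y=1$, which forces $x=1$. Both are contradictions, so $x=x^*\le B/K$. Since $x<1$, the gain of $i$ is nonpositive, and so $y\le(2B+1)/K$.

Thus all stopping probabilities are $O(1/K)$, uniformly in $v$, and $p=1-O(1/K)$. For large $K$ every player continues with positive probability, and so receives the payoff from continuing. These payoffs are $v^l+O(1/K)$ for an unpaired player $l$, and
\begin{align*}
(1-y)pv^i&=v^i+O(1/K),\\
x(\tau+K)+(1-x)pv^j&=\psi_\tau(v^j)+O(1/K)
\end{align*}
for a pair.

Call the \emph{error} of a mixed action profile at $v$ the distance of its payoff from $\Phi(v)$ plus the probability that somebody stops. Fix $K$ so that all equilibria have error less than $\delta$. The pairs of a continuation and a profile with error at least $\delta$ form a compact set. On it, the total gain from best replying is continuous and positive, hence at least some $\rho>0$.

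Where $r_n<\rho$, the error is therefore less than $\delta$. Then $q_n>\frac12$, and \eqref{eq:regret} gives $\E[r_{n+1}\mid\G_n]\le2r_n$. Where $r_n\ge\rho$, both inequalities hold for large $\Lambda$, because their left-hand sides are bounded in terms of $J$, $B$, and $K$.
\end{proof}

We say that such a round has \emph{accuracy} $\delta$. Our games will open with a sequence of test rounds, constructed from last to first, so that each bound $B$ covers all later payoffs. Write $\Phi_n$ for the map of round $n$. Iterating Lemma \ref{lem:test} gives a constant $\Lambda$, which depends only on the game, such that in each test round
\begin{equation}\label{eq:test}
\E\bigl[\|\gamma_n-\Phi_n(v_n)\|+1-q_n\bigr]\le\delta+\Lambda\E[r_1].
\end{equation}
Moreover, a profile of the remaining rounds that has no regret can be \emph{completed} to an equilibrium with $r_n=0$ in all test rounds. It suffices to play, at each test round, a Borel selection of the one-shot equilibria with continuation $v_n$. Such a selection exists because the equilibrium correspondence has nonempty values and a compact graph.

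The next result, together with Proposition \ref{prop:upper}, proves Theorem \ref{th:1}. In its proof, some players announce a whole trajectory of a chain at the last round. The test rounds verify that this announcement is nearly a copy of the chain, and one further player measures its distance from the true path.

\begin{proposition}\label{prop:lower}
If $\ep$ has the property in Definition \ref{def:D} for all $1$-Lipschitz games with at most one round at each date, then $\AW(\X,\X')\le\ep$.
\end{proposition}

\begin{proof}
Fix a grid $s$ and $\eta>0$. By Lemma \ref{lem:copy}(b), there is a chain $\pi$ with a copy $Y$ on $\X$ such that $\E[d(X,Y_m)]\le\eta$. Choose $R>0$ with
\[ \E\Bigl[\max_{a\in A_m}(d(X',a)-R)^+\Bigr]\le\eta . \]

\emph{Step 1: An auxiliary game.}
Let $A=A_1\times\dots\times A_m$. A \emph{test} is one of the following pairs, each made of an index and a function of $y\in A$:
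\begin{align}
&\bigl(k-1,\ \pm(\One_{\{y_k=a\}}-\pi_k(a\mid y_{<k}))\bigr), && 1\le k\le m,\ a\in A_k,\label{eq:first}\\
&\bigl(k,\ \pm(2\cdot\One_{\{y_k=a\}}-1)\bigr), && 1\le k<m,\ a\in A_k.\label{eq:second}
\end{align}
The players are a tester and a partner for each test, one \emph{judge}, and a set of \emph{announcers}. There are enough announcers for their subsets to be mapped onto $A$; fix such a map.

The game $\Gamma_\delta$ has one round at each date of $s$. The \emph{announcement} $y\in A$ is the image of the set, possibly empty, of announcers who stop at round $m$. If round $m$ is reached, then the tester of $(k,f)$ receives $f(y)$ and all players who are not testers receive $0$, whether or not anybody stops. For $1\le k<m$, round $k$ is a test round with threshold $0$ and accuracy $\delta$. Its pairs are those of the tests with index $k$. No payoff of $\Gamma_\delta$ depends on the path.

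\emph{Step 2: What the payoffs reveal.}
Take any profile under any filtered process. Let $Z$ be the announcement drawn according to $\beta_m$, where the draw is made even if the game has ended. Put $\chi=m(\delta+\Lambda\E[r_1])$. By \eqref{eq:test}, the game ends before round $m$ with probability at most $\chi$.

The tester of $(k,f)$ has continuation payoff $\E[f(Z)\mid\G_m]$ at round $m$. The maps $\Phi_n$ with $n\ne k$ leave her coordinate unchanged, and $\psi_0$ is $1$-Lipschitz. By \eqref{eq:test}, her payoff is within $\chi$ of
\[
\E\bigl[\psi_0(\E[f(Z)\mid\G_k])\bigr]\ \text{ if }k\ge1,\qquad\E[f(Z)]\ \text{ if }k=0 .
\]
Now $\psi_0(w)+\psi_0(-w)=|w|/2$. Hence the number
\begin{equation}\label{eq:reveal}
\E\bigl|\E[f(Z)\mid\G_k]\bigr|
\end{equation}
is within $4\chi$ of twice the sum of the payoffs of the testers of $(k,f)$ and $(k,-f)$ when $k\ge1$. When $k=0$, it is within $\chi$ of the absolute value of either payoff.

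\emph{Step 3: The game, and an equilibrium under $\X$.}
Choose $L=L(\delta)\ge R$ so that $(1+\Lambda)/L\to0$ as $\delta\to0$. Multiply all payoffs of $\Gamma_\delta$ by $L$. In addition, whenever round $m$ is reached, subtract $\min\{d(X,y_m),R\}$ from the payoff of the judge. The resulting game $\Gamma$ is $1$-Lipschitz.

Under $\X$, let the announcers announce $Y$, which they can do by using the public signals. At round $m$ no player's action affects her own payoff. We can thus complete this profile to an equilibrium $\beta$ of $\Gamma_\delta$, in which the judge does not stop before round $m$. In $\Gamma$ the judge receives at most $-L$ when she stops early, and at least $-R$ otherwise. So $\beta$ is also an equilibrium of $\Gamma$. The judge's payoff is at least $-\eta$.

\emph{Step 4: A copy on $\X'$.}
By assumption, $\Gamma$ has a $2\ep$-equilibrium $\beta'$ under $\X'$ whose payoff is within $\ep$ of $\gamma(\beta)$. Let $Z'$ be its announcement. Viewed in $\Gamma_\delta$, the profile $\beta'$ satisfies $\E[r_1]\le(2\ep|J|+R)/L$, and its testers' payoffs are within $\ep/L$ of those of $\beta$.

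Let $\delta\to0$; the set of players stays fixed. Then $\chi\to0$ for both profiles. By Step 2, each number \eqref{eq:reveal} for $Z'$ converges to the corresponding number for $Y$. Since $Y$ is a copy, the limit is $0$ for the tests \eqref{eq:first} and $1$ for the tests \eqref{eq:second}. Every probability vector $p$ satisfies
\[
1-\max_ap_a\le\sum_a\min\{p_a,1-p_a\}=\tfrac12\sum_a\bigl(1-|2p_a-1|\bigr).
\]
Hence $\Delta(Z')\to0$, once the announcers' randomization is included in $\G'_m$. By Lemma \ref{lem:copy}(a), there are copies $Y'$ of $\pi$ on $\X'$ with $P(Y'\ne Z')\to0$.

The judge's payoffs before round $m$ are nonpositive, and her expected payoff under $\beta'$ is at least $-\eta-\ep$. Therefore
\[ \E[\min\{d(X',Z'_m),R\}]\le\ep+\eta+R\chi . \]
By the choice of $R$, it follows that $\E[d(X',Y'_m)]\le\ep+2\eta+o(1)$. Lemma \ref{lem:copy}(c) now yields $\AW_s(\X,\X')\le\ep+3\eta$. Since $s$ and $\eta$ are arbitrary, Lemma \ref{lem:grid} gives the result.
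\end{proof}

\section{Stopping Problems and Other Restricted Classes}\label{sec:limits}

In this section we show that Theorem \ref{th:1} fails for the natural smaller classes of games. Stopping problems, that is, one-player games, and two-player zero-sum games do not even separate adapted distributions. The example uses a fact familiar from tomography: projections in a random direction do not distinguish a figure from its mirror image.

\begin{example}\label{ex:mirror}\normalfont
We define two filtered processes $\X^+$ and $\X^-$ with dates $1,2,3$ and values in the complex plane. In both, $X_1=X_2=0$. At date $1$ a uniform point $\zeta$ of the unit circle is revealed. At date $2$ a point $p$ is revealed; under $\X^\pm$ it equals $\zeta$ with probability $\frac13$ and $\pm\mathrm{i}\zeta$ with probability $\frac23$. Finally, $X_3$ is a vertex of a fixed triangle that contains the unit circle, drawn with conditional mean $p$.

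The imaginary part of $\overline{\E[X_3\mid\F_1]}\cdot\E[X_3\mid\F_2]$ equals $\mp\frac23$ with probability $\frac13$ and $\pm\frac13$ with probability $\frac23$. So the adapted distributions differ.

Consider a stopping problem or a two-player zero-sum stopping game, with any number of rounds. Its payoffs at dates $1$ and $2$ are deterministic. By backward induction, its value under $\X^\pm$ is
\[
\E\Bigl[\varphi_1\Bigl(\tfrac13\varphi_2(\varphi_3(\zeta))+\tfrac23\varphi_2(\varphi_3(\pm\mathrm{i}\zeta))\Bigr)\Bigr].
\]
Here $\varphi_1$ and $\varphi_2$ are the compositions of the one-shot value maps of dates $1$ and $2$, and $\varphi_3$ is the affine function whose values at the vertices are the values of the game at date $3$. An affine function is invariant under the reflection $\sigma$ in some line through the origin. Since $\sigma(\mathrm{i}\zeta)=-\mathrm{i}\sigma(\zeta)$ and $\sigma(\zeta)$ is uniform, the two values are equal.
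\end{example}

Games with a bounded number of players do not recover the distance, even up to a constant factor.

\begin{proposition}\label{prop:few}
Let the dates be $1$ and $2$, and let $S=\mathbb{N}$ with the discrete metric. For every $k$ and every $\eta>0$ there are two filtered processes with $\AW(\X,\X')\ge\frac12$ and $D_k(\X,\X')\le\eta$.
\end{proposition}

\begin{proof}
Fix large integers $n$ and $M$. In both processes the state at date $1$ is the same constant. At that date a subset $\Sigma$ of $\{1,\dots,4^nM\}$ is revealed, uniformly distributed given its size. The state $\theta$ at date $2$ is uniform on $\Sigma$. The size of $\Sigma$ is uniform on $\{4^lM\colon1\le l\le n\}$ in one process and on $\{4^lM/2\colon1\le l\le n\}$ in the other.

Under a bicausal coupling, given $(\Sigma,\Sigma')$, the states $\theta$ and $\theta'$ are uniform on sets whose sizes differ by a factor of at least $2$. Hence $\AW\ge\frac12$.

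Let $\X$ be either process and $\X'$ the other. Couple $\Sigma$ and $\Sigma'$ so that $\Sigma'$ is a uniformly chosen half of $\Sigma$, except for at most one size of $\Sigma$, which has probability $1/n$. Let $\mu$ and $\mu'$ be the uniform laws on $\Sigma$ and $\Sigma'$.

Take an equilibrium $\beta$, under $\X$, of a $1$-Lipschitz game with at most $k$ players. Let $N_1$ be the number of rounds at date $1$, and let $U$ be the vector of their signals, independent of $(\Sigma,\Sigma')$. Set
\[ w(\theta):=\E[(\gamma_{N_1+1},b_{N_1+1})\mid\Sigma,U,\theta]. \]
Given $(\Sigma,U)$, this is a map from $\Sigma$ to a space of dimension at most $2k$. By Sauer's lemma, the preimages of closed half-spaces form at most $(|\Sigma|+1)^{2k+1}$ subsets of $\Sigma$. Outside the exceptional event, let $\alpha$ be the maximum of $|\mu-\mu'|$ over these subsets; on that event put $\alpha=0$. By Hoeffding's inequality for sampling without replacement,
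\[ P(\alpha>x\mid\Sigma,U)\le2(|\Sigma|+1)^{2k+1}e^{-|\Sigma|x^2}. \]
Thus $\E[\alpha]\to0$ as $M\to\infty$, uniformly in the game and in $\beta$.

We claim that outside the exceptional event there is a law $\nu$ on $\Sigma$, within total variation distance $\alpha$ of $\mu'$, with $\int w\,d\nu=\int w\,d\mu$. Otherwise, by separation, some linear function $f$ of $w$ would satisfy $\int f\,d\nu>\int f\,d\mu$ for all $\nu$ within that distance. But move the mass $\alpha$ of $\mu'$ on which $f$ is highest to a minimizer of $f$ on $\Sigma$. The resulting law satisfies $\nu(f\ge c)\le\mu(f\ge c)$ for all $c$, a contradiction. Choose $\nu$ measurably, and put $\nu=\mu$ on the exceptional event.

Under $\X'$, draw $\Sigma$ given $\Sigma'$ at date $1$. At date $2$ draw a state $\theta$ that, given $(\Sigma,\Sigma',U)$, has law $\nu$ and is maximally coupled with $\theta'$. Each draw uses an independent part of the next public signal; a draw followed by no round serves only in the analysis. Let the players follow $\beta$ at $(\Sigma,\theta)$.

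Suppose first that the payoffs are evaluated at $\theta$. The recursion for $(\gamma,b)$ at date $2$ is then the same as under $\X$. So is the recursion at date $1$, because $\int w\,d\nu=\int w\,d\mu$. The profile is thus an equilibrium with payoff $\gamma(\beta)$. Evaluating the payoffs at the true state $\theta'$ changes the payoff of every profile by at most $P(\theta\ne\theta')\le1/n+\E[\alpha]$. This is at most $\eta$ for large $n$ and $M$.
\end{proof}

\section{Two-Player Games and the Concept of Equivalence}\label{sec:two}

In this section we show that two-player games, although they miss the distance, determine the adapted distribution. Recall that a game may have several rounds at one date. The second main result of the paper is the following.

\begin{theorem}\label{th:2}
For two filtered processes $\X$ and $\X'$, the following conditions are equivalent:
\begin{enumerate}
\item[(a)] they have the same adapted distribution;
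\item[(b)] $\AW(\X,\X')=0$;
\item[(c)] every stopping game has the same set of equilibrium payoffs under both;
\item[(d)] every two-player stopping game has the same set of equilibrium payoffs under both;
\item[(e)] $D_2(\X,\X')=0$.
\end{enumerate}
\end{theorem}

In discrete time the equivalence of (a) and (b) is Theorem 1.5 of Bartl, Beiglb\"ock, and Pammer (2021). The main point is that (d) or (e) implies (a). To prove it, we show that two players who can only stop are able to simulate a decision maker with perfect recall.

A \emph{decision problem} consists of a grid $s$, a finite set $A$ of actions, and a bounded function $u\colon A^m\times\calX\to\R$ that is Lipschitz in the path. A \emph{plan} is a sequence of actions $a=(a_1,\dots,a_m)$ in which $a_k$ is $\F_{s_k}$-measurable. The \emph{value} $V(u;\X)$ is the maximum of $\E[u(a,X)]$ over all plans.

\begin{theorem}\label{th:3}
For every decision problem and every $\eta>0$ there are a two-player stopping game and a constant $c$ such that, under every filtered process $\X$:
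\begin{enumerate}
\item[(i)] for every $\ep\ge0$, every $\ep$-equilibrium satisfies $\gamma^1+\gamma^2\le V(u;\X)+\eta+c\ep$;
\item[(ii)] some equilibrium satisfies $\gamma^1+\gamma^2\ge V(u;\X)-\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
After an affine change of payoffs, assume that $0\le u\le\frac14$.

\emph{Step 1: Plans as nested intervals.}
Number the elements of $A^m$ lexicographically by $1,\dots,M$, and write $u_i$ for the payoff of the $i$-th one. Call the points $i+\frac12$, $1\le i<M$, \emph{knots}. The \emph{level} of the knot $i+\frac12$ is the first coordinate in which the sequences $i$ and $i+1$ differ. List the knots as $\kappa_1,\dots,\kappa_{M-1}$ by nondecreasing level, and set $t_n=s_k$ if $\kappa_n$ has level $k$. Let $\calP_n$ be the family of $n+1$ closed intervals into which $\kappa_1,\dots,\kappa_n$ divide $\R$.

Two sequences are separated by a knot of level at most $k$ exactly when their first $k$ coordinates differ. So a plan is the same as a random index whose interval in $\calP_n$ is $\F_{t_n}$-measurable for every $n$. Set $h_{M-1}(I)=u_i(X)$ for the interval $I\in\calP_{M-1}$ that contains $i$. For $I\in\calP_n$ and $I'\in\calP_{n-1}$, define backwards
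\begin{equation}\label{eq:dp}
\bar h_n(I)=\E[h_n(I)\mid\G_n],\qquad h_{n-1}(I')=\max_{I\in\calP_n,\ I\subseteq I'}\bar h_n(I).
\end{equation}
These variables do not depend on the public signals. By dynamic programming, $V(u;\X)=\E[h_0(\R)]$.

\emph{Step 2: The game.}
Let $F_n\colon\R\to\R$ be the continuous function that equals $-y$ on the first interval of $\calP_n$ and has slopes $-2,-4,\dots,-2^n$ on the following ones. Put $\tau_n=F_n(\kappa_n)$. Removing the knot $\kappa_n$ halves all slopes to its right, so
\begin{equation}\label{eq:unbend}
\psi_{\tau_n}\circ F_n=F_{n-1}.
\end{equation}

For $n<M$, round $n$ is a test round at date $t_n$ with threshold $\tau_n$ and accuracy $\delta$. Player 1 is the partner and Player 2 is the tester, so $\Phi_n(z,w)=(z,\psi_{\tau_n}(w))$. These rounds are followed by $M$ \emph{final rounds} at date $T$. If both players stop at the $i$-th final round, the payoff is
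\[ p_i:=\bigl(i+u_i(X),\ F_{M-1}(i)\bigr). \]
If only one player stops at a final round, or if nobody ever stops, the payoff is $p_0:=(0,F_{M-1}(M))$. Note that $p_0\le p_i$ in both coordinates.

\emph{Step 3: Proof of (ii).}
Let $i^*$ be an optimal plan. In the final rounds, let both players stop at the $i^*$-th one and at no other. No deviation is profitable there, so this profile can be completed to an equilibrium with no regret. Set $y_n=\E[i^*\mid\G_n]$ and $z_n=\E[i^*+u_{i^*}(X)\mid\G_n]$. We claim that
\[ \|\gamma_n-(z_n,F_{n-1}(y_n))\|\le(M-n)\delta,\qquad1\le n\le M . \]
This is clear for $n=M$. For $n<M$, the interval of $\calP_n$ that contains $i^*$ is $\G_n$-measurable. It therefore contains $y_{n+1}$ and $y_n$, and $F_n$ is affine on it. Hence $\E[F_n(y_{n+1})\mid\G_n]=F_n(y_n)$. The claim follows by backward induction from Lemma \ref{lem:test} and \eqref{eq:unbend}. As $F_0(y)=-y$, we obtain
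\[ \gamma^1+\gamma^2\ge\E[z_1-y_1]-2M\delta=V(u;\X)-2M\delta . \]

\emph{Step 4: A convex function of the continuation payoffs.}
For $I\in\calP_n$, let $\ell_{n,I}$ be the affine function that agrees with $F_n^{-1}$ on $F_n(I)$. Its slope lies in $[-1,0)$. For $h\colon\calP_n\to[0,\frac14]$ define
\[ e_n(z,w;h):=\max_{I\in\calP_n}\bigl(z-\ell_{n,I}(w)-h(I)\bigr). \]
This function is jointly convex in $(z,w,h)$. It is increasing and $2$-Lipschitz in $(z,w)$, and $e_0(z,w;h)=z+w-h(\R)$.

Put $\varphi_{n,I}(y)=\ell_{n,I}(F_n(y))-y$, so that
\begin{equation}\label{eq:excess}
e_n(z,F_n(y);h)=z-y-\min_{I\in\calP_n}\bigl(\varphi_{n,I}(y)+h(I)\bigr).
\end{equation}
The function $\varphi_{n,I}$ vanishes on $I$. Its slope is $2^l-1$ on the $l$-th interval to the right of $I$, and $2^{-l}-1$ on the $l$-th interval to the left. In particular,
\begin{equation}\label{eq:far}
\varphi_{n,I}(y)\ge\tfrac14\qquad\text{whenever }\operatorname{dist}(y,I)\ge\tfrac12 .
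\end{equation}
By \eqref{eq:excess} and \eqref{eq:far}, $e_{M-1}(p_i;h_{M-1})\le0$ for $i\ge1$. By monotonicity the same holds for $i=0$. Under any profile, $\gamma_M$ is a convex combination of $p_0,\dots,p_M$, since these vectors are $\G_M$-measurable. Hence
\begin{equation}\label{eq:end}
e_{M-1}(\gamma_M;h_{M-1})\le0 .
\end{equation}

We next show that for all $z$ and $w$,
\begin{equation}\label{eq:merge}
e_{n-1}(z,\psi_{\tau_n}(w);h_{n-1})\le e_n(z,w;\bar h_n).
\end{equation}
Write $w=F_n(y)$. By \eqref{eq:unbend} and \eqref{eq:excess}, it suffices to find, for each $I'\in\calP_{n-1}$, an interval $I\in\calP_n$ with
\[ \varphi_{n,I}(y)+\bar h_n(I)\le\varphi_{n-1,I'}(y)+h_{n-1}(I'). \]
If $\operatorname{dist}(y,I')\ge\frac12$, take $I\ni y$ and use \eqref{eq:far}. Otherwise take the interval $I\subseteq I'$ closest to $y$, so that $\bar h_n(I)\le h_{n-1}(I')$. Then either $y\in I$, or $y$ lies less than $\frac12$ beyond a common endpoint of $I$ and $I'$. Knots are at least $1$ apart, so in both cases $\varphi_{n,I}(y)=\varphi_{n-1,I'}(y)$. This proves \eqref{eq:merge}.

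\emph{Step 5: Proof of (i).}
By \eqref{eq:merge} and Jensen's inequality, every profile satisfies, for $n<M$,
\begin{align*}
e_{n-1}(\gamma_n;h_{n-1})&\le e_n(v_n;\bar h_n)+2\|\gamma_n-\Phi_n(v_n)\|\\
&\le\E[e_n(\gamma_{n+1};h_n)\mid\G_n]+2\|\gamma_n-\Phi_n(v_n)\| .
\end{align*}
Take expectations, sum over $n$, and use \eqref{eq:test} and \eqref{eq:end}. For an $\ep$-equilibrium this gives
\[ \gamma^1+\gamma^2-V(u;\X)\le2M(\delta+2\Lambda\ep). \]
It remains to choose $\delta\le\eta/(2M)$.
\end{proof}

The next lemma passes from decision problems to adapted functions. A related fact, that mutual causal transport at zero cost forces equal adapted distributions, is due to Pammer (2022).

\begin{lemma}\label{lem:lattice}
If every decision problem has the same value under $\X$ and $\X'$, then $\X$ and $\X'$ have the same adapted distribution.
\end{lemma}

\begin{proof}
Let $f$ be an adapted function, and let $s$ be a grid that contains its dates. A bounded continuous function on $\calX$ is a bounded pointwise limit of Lipschitz functions, and the steps that build $f$ preserve bounded a.s.\ convergence. So we may assume that $f$ is built from bounded Lipschitz functions of the path. All closures below are for convergence in $L^\infty$, uniformly over filtered processes.

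Let $\calV_m$ consist of the bounded Lipschitz functions of $X$. For $k<m$, let $\calV_k$ consist of the finite maxima of variables $\E[v\mid\F_{s_k}]$ with $v\in\calV_{k+1}$. For $v\in\calV_1$, the expectation $\E[v]$ is the value of a decision problem. Each $\calV_k$ is a convex cone that contains the constants and is closed under maxima. Since
\[ \max\{v-w,v'-w'\}=\max\{v+w',v'+w\}-(w+w'), \]
the closure $\calL_k$ of $\calV_k-\calV_k$ is a vector lattice. By the lattice version of the Stone--Weierstrass theorem, $\calL_k$ is stable under continuous functions, and in particular under products. Also, conditional expectation given $\F_{s_k}$ maps $\calL_{k+1}$ into $\calL_k$.

Let $\calL$ be the closed linear span of the products $f_1\cdots f_m$ with $f_k\in\calL_k$. It is a closed algebra that contains the constants, so it is stable under continuous functions. Conditioning successively on $\F_{s_{m-1}},\dots,\F_{s_k}$ shows that
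\[ \E[f_1\cdots f_m\mid\F_{s_k}]=f_1\cdots f_{k-1}\widetilde f_k\qquad\text{for some }\widetilde f_k\in\calL_k . \]
Thus $\calL$ is stable under these conditional expectations. It follows that $f\in\calL$ and $\E[f\mid\F_{s_1}]\in\calL_1$. Hence $\E[f]$ is a uniform limit of differences of values of decision problems.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:2}]
Assume (a), and fix a grid $s$. Regard each filtered process as a discrete-time process on $s$ that is constant before $T$ and takes the value $X\in\calX$ at $T$. The discrete-time result quoted above gives $\AW_s=0$, and Lemma \ref{lem:grid} gives (b). Every game can be rescaled to be $1$-Lipschitz, so (b) implies (c) by Proposition \ref{prop:upper}. Clearly (c) implies (d), and (d) implies (e).

Finally, apply the definition of $D_2$ to a rescaling of the game of Theorem \ref{th:3}. Use (ii) under one process and (i) under the other. For every decision problem and every $\eta>0$ we obtain a constant $c'$ such that, for all $\X$ and $\X'$,
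\begin{equation}\label{eq:modulus}
|V(u;\X)-V(u;\X')|\le2\eta+c'D_2(\X,\X').
\end{equation}
By Lemma \ref{lem:lattice}, (e) implies (a).
\end{proof}

We end with two consequences. The first gives a counterpart, for arbitrary filtrations, of the description of the adapted topology by stopping problems. By Example \ref{ex:mirror}, neither stopping problems nor two-player zero-sum games could play this role.

\begin{corollary}
In discrete time, $\AW(\X^n,\X)\to0$ if and only if $D_2(\X^n,\X)\to0$.
\end{corollary}

\begin{proof}
One implication follows from $D_2\le\AW$. For the other we follow the compactness argument of Pammer (2022). Suppose that $D_2(\X^n,\X)\to0$. Consider the games with one round, at date $T$, whose payoff is the same bounded $1$-Lipschitz function of the path in all outcomes. They show that the laws of $X^n$ converge in the ordinary Wasserstein distance.

By Bartl, Beiglb\"ock, and Pammer (2021, Theorems 1.2 and 1.7), $\AW$ is a complete pseudometric, and a family of filtered processes is relatively compact for it whenever their laws are relatively compact in the Wasserstein distance. Let $\X^*$ be a limit point of $(\X^n)$; it can be taken on a Polish space (ibid., Section 1.6). By \eqref{eq:modulus} and $D_2\le\AW$, every decision problem has the same value under $\X^*$ and $\X$. By Lemma \ref{lem:lattice} and Theorem \ref{th:2}, $\AW(\X^*,\X)=0$. As this holds for every limit point, $\AW(\X^n,\X)\to0$.
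\end{proof}

The second consequence is that repeated dates can be avoided in continuous time. We do not know whether they can be avoided, with two players, in discrete time.

\begin{corollary}
Suppose that time is continuous, $\calX$ is the space of continuous paths, and both filtrations are right-continuous. Then Theorem \ref{th:2} remains true when condition (d) is restricted to games with at most one round at each date.
\end{corollary}

\begin{proof}
Fix a decision problem and a small $\xi>0$. In the game of Theorem \ref{th:3}, evaluate each $u_i$ at the path stopped at $T-\xi$. Keeping the order of the rounds, move those of date $s_k<T$ to distinct dates in $[s_k,s_k+\xi]$, and those of date $T$ to distinct dates in $[T-\xi,T]$. The proof of Theorem \ref{th:3} applies, with $V(u;\X)$ replaced by the number $\E[h_0(\R)]$ that \eqref{eq:dp} gives for the new dates and payoffs.

Since $\eta$ is arbitrary, the restricted condition (d) implies that this number is the same under $\X$ and $\X'$. As $\xi\to0$ it converges to the value of the decision problem, by continuity of the paths and reverse martingale convergence. Lemma \ref{lem:lattice} then gives (a).
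\end{proof}

\end{document}
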